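\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\proof}{\noindent{\it Proof.} }
\newcommand{\qed}{\hfill$\square$\medskip}
\begin{document}

\title{Sparse random matrices:\\ how far the single defect approximation can be iterated}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the iterative scheme that Semerjian and Cugliandolo, following Biroli and Monasson, applied to sparse random matrices with entries $0,\pm1$ and mean connectivity $p$. In the thermodynamic limit and for large $p$, we prove that the total variation distance between the $r$-th iterate and the exact density of states is of order $p^{-2}(1+r/p)^{-1/2}+p^{-3}$, uniformly in $r$. The smallest error that any number of iterations can reach is asymptotic to $8\sqrt2/(3\pi p^3)$. The weight outside the effective medium band has a sharp threshold as $p\to\infty$. It is $(e/4)^{p+o(p)}$ when $1\le r\le\tau p$ with $\tau<\pi/(2\sqrt2)$ fixed. It is of order $p^{-3}$, like the exact weight, when $r/p$ tends to a constant larger than $\pi/(2\sqrt2)$.
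\end{abstract}

\section{Introduction}

Matrices with a few non-zero elements per row describe hopping on random graphs, vibrations of amorphous solids and the couplings of dilute magnets. Their density of states solves an integral equation~\cite{RB} with no known explicit solution, and it is usually computed by iterating that equation, analytically or numerically~\cite{cavity}.

A well-known analytic scheme is due to Biroli and Monasson~\cite{BM}. It starts from the effective medium approximation ({\sc ema}), in which all sites are alike. One iteration gives the single defect approximation ({\sc sda}), and each further one treats another shell of neighbours exactly. Semerjian and Cugliandolo~\cite{SC} applied it to matrices with entries $0,\pm1$. Their simulations showed a tail just beyond the {\sc ema} band, far heavier than the {\sc sda} peaks, and they suggested that further iterations should account for it. They also pointed out that the corrections produced by successive iterations are hard to bound. The same suggestion was made for covariance matrices in~\cite{NT}.

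More has since been learnt about the two ends of the scheme. Baron~\cite{Baron} observed that the {\sc ema} is wrong beyond first order in the inverse connectivity $1/p$, and Slanina~\cite{Slanina} proposed a self-consistent version of the {\sc sda}. For the exact spectrum, Enriquez and M\'enard~\cite{EM} and Hainzl and de Panafieu~\cite{HP} expanded the moments in $1/p$ and found a shift of the apparent edge. Arras and Bordenave~\cite{AB} proved that the absolutely continuous part has mass tending to one as $p\to\infty$. We know of no earlier result giving the error of the iterates as a function of their number.

In this article we determine this error, in the thermodynamic limit and for large $p$. After $r$ iterations the total variation distance to the exact density of states is of order
\[
p^{-2}(1+r/p)^{-1/2}+p^{-3}\;.
\]
Iteration therefore gains exactly one power of $p$, and it takes of order $p^3$ steps to do so. As $p\to\infty$, any $o(p)$ steps improve on the {\sc sda} by less than $0.3\%$. The tail beyond the band is indeed recovered by iterating, but it first appears after about $\pi p/(2\sqrt2)$ steps.

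We define the scheme in Section~\ref{definitions}. In Section~\ref{expansion} we control the exact solution on the real axis, beyond the edge of the {\sc ema} band. In Section~\ref{inside} we compute the rate at which the iteration relaxes and deduce the error (Theorem~\ref{th1}). In Section~\ref{outside} we find the threshold for the tail (Theorem~\ref{th2}).

\section{Definitions}
\label{definitions}

Let $J$ be an $N\times N$ symmetric matrix with zero diagonal. Its elements above the diagonal are independent, and equal to $\pm1$ with probability $p/2N$ each and to $0$ otherwise. As $N\to\infty$ the averaged eigenvalue distribution of $J/\sqrt p$ converges to a measure $\nu$, described as follows~\cite{BL}. Take a random tree in which each site has a Poisson number $k$ of children, of mean $p$. Its adjacency operator is almost surely essentially self-adjoint, and the signs can be gauged away. Divide it by $\sqrt p$ and let $g(z)$ be the Stieltjes transform of its spectral measure at the root. Then, for $\im z>0$,
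\begin{equation}
\int\frac{d\nu(\lambda)}{z-\lambda}=\E g(z)\;,\qquad
g=\frac1{z-S}\;,\qquad S=\frac1p\sum_{i=1}^kg_i\;,
\label{cavity}
\end{equation}
where the $g_i$ are the independent copies of $g$ attached to the children.

In these units the cubic equation of the {\sc ema} in~\cite{SC} reads
\begin{equation}
z=\Phi_0(\sigma)\;,\qquad \Phi_0(m)=\frac1m+\frac{m}{1-m^2/p}\;.
\end{equation}
Its solution $\sigma(z)\sim1/z$ is the Stieltjes transform of a probability measure $\nu_0$ on a band $[-E_0,E_0]$. The edge is called $\lambda_c=\sqrt p\,E_0$ in~\cite{SC}.

The replica saddle point equation of~\cite{SC} maps a mixture of Gaussians $\E\exp(i\vec\varphi^{\,2}/2g)$ to another one, and acts on the law of $g$ as in~(\ref{cavity}); see also~\cite{Slanina}. We thus define the scheme, on the same tree, by
\begin{equation}
g^{(0)}=\sigma\;,\qquad g^{(r+1)}=\frac1{z-S^{(r+1)}}\;,\qquad
S^{(r+1)}=\frac1p\sum_{i=1}^kg_i^{(r)}\;,
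\end{equation}
and we put $S^{(0)}=z-1/\sigma$. Let $\nu_r$ be the probability measure with Stieltjes transform $\E g^{(r)}$. Then $\nu_1$ is the {\sc sda} and $\nu_2$ is the two level approximation. We measure the error by
\[
D_r=\sup_{B}|\nu_r(B)-\nu(B)|\;,
\]
where $B$ runs over the Borel sets.

For almost every real $x$ all these functions have, almost surely, finite non-zero limits at $z=x+i0$, which obey the same recursions. Statements about their values at real $x$ are meant for such $x$, except in Section~\ref{rare}.

Throughout, $p$ is large, and the constants $c,C>0$ do not depend on $p$, $r$ or $x$. A quantity is {\it negligible} if it is $O(p^{-K})$ for every $K$, uniformly in $r$ and $x$. We denote any such quantity by $n$. We write $O_*(a)$ for a random variable whose $L^q$ norm is $O(a)$ for every finite $q$.

We use standard facts on Poisson sums. The cumulants of $p^{-1}\sum_{i\le k}f_i$ are $p^{1-j}\E f^j$, so that for even $q$
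\begin{equation}
\Big\|\frac1p\sum_{i\le k}f_i-\E f\Big\|_q\le C_q\,p^{-1/2}\|f\|_q\;.
\label{poisson}
\end{equation}
If $f$ is bounded, a deviation of fixed size has probability $O(e^{-cp})$. Finally, Mecke's formula says that under an expectation the sum $p^{-1}\sum_i$ over the children can be replaced by a single extra independent child, added to the others.

\section{Large connectivity expansion}
\label{expansion}

In this Section $z=x+i\eta$, with $|x|\le2+2/p$ and $0\le\eta\le2$. We let $t$ be the Stieltjes transform of the semi-circle law, so that $t+1/t=z$, $\im t\le0$ and $1/4\le|t|\le1$.

\subsection{Rare events}

On the real axis $g$ can be arbitrarily large. We first show that large values do not spread along the tree. For any random variable $S\neq z$ with $\im S\le0$, put
\[
g=\frac1{z-S}\;,\qquad Y=-\im S\;,\qquad y=-\im g=|g|^2(\eta+Y)\;.
\]
We truncate by setting $\hat g=g\min(1,2/|g|)$ and $\hat y=-\im\hat g\le y$, and we write
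\[
m=\E\hat g\;,\qquad h=\E\hat y\;.
\]
Let $S^+=p^{-1}\sum_{i\le k}g_i$, where the $g_i$ are independent copies of $g$. With $\delta=e^{-\sqrt p}$, we call $S$ {\it regular} if
\begin{align*}
\text{(R1)}\quad&\Prob(|S-t|>1/10)\le p^4\delta\;,\\
\text{(R2)}\quad&\Prob(|z-S|<p^{-7/8})\le p^2\delta\;,\\
\text{(R3)}\quad&\Prob(Y<p^{-3/2})\le\delta\;,\\
\text{(R4)}\quad&|m-t|\le1/100\quad\text{and}\quad\Prob(Y\ge p^{-5/4})\ge1/2\;.
\end{align*}

\begin{lemma}
\label{heal}
If $S$ is regular, then $S^+$ satisfies (R1)--(R3). It even does so with the thresholds $1/20$, $2p^{-7/8}$, $2p^{-3/2}$, and with half the stated probabilities.
\end{lemma}

\proof Call a child typical if $|S_i-t|\le1/10$, in which case $1/5\le|g_i|\le2$. Call it resonant if $|g_i|>p^{7/8}$. Let $\mathcal B$ be the event that at least two children are atypical or that $|p^{-1}\sum\hat g_i-m|>1/100$. Then $\Prob(\mathcal B)\le(p^5\delta)^2+O(e^{-cp})\le\delta$.

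Outside $\mathcal B$, and if no child is resonant, $|S^+-t|\le1/50+p^{-1/8}\le1/20$. This fails with probability at most $\delta+p^3\delta$, which gives (R1).

If some child is resonant and has $Y_i\ge p^{-3/2}$, then $y_i\ge p^{1/4}$. Since imaginary parts cannot cancel, $|z-S^+|\ge y_i/p\ge p^{-3/4}$. Hence $|z-S^+|<2p^{-7/8}$ requires either $\mathcal B$ or a child with $Y_i<p^{-3/2}$. This has probability at most $\delta+p\delta$, which gives (R2).

The number of typical children with $Y_i\ge p^{-5/4}$ is Poisson with mean at least $p/3$. It exceeds $p/4$ except with probability $e^{-cp}$, and then $Y^+\ge p^{-5/4}/100$. This gives (R3). \qed

\subsection{Expansion of the moments}

Let $S$ be regular, and put $\mu_j=\E\hat g^j$, $u=1/(z-m)$ and $X=p^{-1}\sum\hat g_i-m$. Outside a negligible event $|X|\le1/50$ and $\hat g^+=u/(1-uX)$. Thus, for fixed $j$ and $K$,
\begin{equation}
\mu_j^+=u^j\sum_{l<2K}\binom{j+l-1}{l}u^l\,\E X^l+O(p^{-K})\;,
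\label{moments}
\end{equation}
where $\E X^l$ is a polynomial in the cumulants $p^{1-i}\mu_i$, $i\ge2$. In particular $\mu_j^+=(m^+)^j+O(1/p)$, and
\begin{align*}
m^+&=u+\frac{u^3\mu_2}p+\frac{u^4\mu_3+3u^5\mu_2^2}{p^2}+O(p^{-3})\;,\\
\mu_2^+&=(m^+)^2+\frac{u^4\mu_2}p+O(p^{-2})\;.
\end{align*}

We apply this to the iterates, writing $m_r=\E\hat g^{(r)}$. As long as they are regular and $m_r=t+O(p^{-1/2})$,
\begin{gather}
m_{r+1}=F(m_r)+\mathbf 1_{r\ge1}\frac{t^9}{p^2}+O(p^{-5/2})\;,
\label{rec}\\
F(m)=u+\frac{u^3m^2}p+\frac{u^4m^3+3u^5m^4}{p^2}\;,\qquad u=\frac1{z-m}\;.\nonumber
\end{gather}
The term $t^9/p^2$ comes from $\mu_2-m^2$, which vanishes for the deterministic starting point.

Suppose instead that $S^+$ has the same law as $S$. Then $m=F(m)+m^9/p^2+O(p^{-3})$. Substituting~(\ref{moments}) repeatedly into itself expresses $m$, up to $O(p^{-6})$, as the odd real polynomial $u+u^5/p+(u^7+6u^9)/p^2+\cdots$, all of whose corrections are divisible by $u^5$. We invert this series and use $z=m+1/u$ to get
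\begin{equation}
z=\Phi(m)+O(p^{-6})\;,\qquad
\Phi(m)=m+\frac1m+\frac{m^3}p+\frac{m^5+2m^7}{p^2}+\frac{Q_p(m)}{p^3}\;.
\label{Phi}
\end{equation}
Here $Q_p$ is an odd real polynomial of bounded degree, with bounded coefficients. Equations of this type are used in~\cite{LS} when $p$ grows as a power of $N$. Note that
\begin{equation}
\Phi(m)-\Phi_0(m)=2m^7/p^2+O(p^{-3})\;.
\label{diff}
\end{equation}

\subsection{Perturbations of the semi-circle}
\label{curve}

Let $\Psi$ be $\Phi$ or $\Phi_0$. For $m=\varrho e^{-i\theta}$ with $\varrho$ near $1$ we have $\im\Psi=-\sin\theta\,[\varrho-1/\varrho+O(1/p)]$, with a smooth error term. Hence $\Psi$ is real on a closed curve $\varrho(\theta)=1+O(1/p)$, this estimate holding with two derivatives. Let $x(\theta)$ be the value of $\Psi$ on the curve. The symmetries of $\Psi$ give
\[
x(\theta)=2\cos\theta\,(1+O(1/p))\;,\qquad x'(\theta)=-2\sin\theta\,(1+O(1/p))\;.
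\]
The edge $E=x(0)$ is the minimum of $\Psi$ on $[1/10,10]$.

By the argument principle $\Psi$ maps the inside of the curve conformally onto the complement of $[-E,E]$ in the Riemann sphere. Its inverse $m_\Psi$ behaves as $1/z$ at infinity. It is therefore the Stieltjes transform of the probability density $\varrho(\theta)\sin\theta/\pi$ at $x=x(\theta)$, $0\le\theta\le\pi$. This density gives mass $(2/3\pi+o(1))\,a^{3/2}$ to $[E-a,E]$ as $a\to0$ and $p\to\infty$. For $|x|<E$, the maximum principle on the disc $|m|\le10$ gives, in that disc,
\begin{equation}
m\,(\Psi(m)-x)=(m-m_\Psi(x))\,(m-\overline{m_\Psi(x)})\,(1+O(1/p))\;.
\label{factor}
\end{equation}

For $\Psi=\Phi_0$ we have $m_\Psi=\sigma$ and $E=E_0$. For $\Psi=\Phi$ we write $m_*$ and $E_*$, and from now on $\theta$ refers to this case. Minimizing, we find
\begin{equation}
E_0=2+\frac1p-\frac5{4p^2}+O(p^{-3})\;,\qquad E_*=E_0+\frac2{p^2}+O(p^{-3})\;.
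\end{equation}
The value of $E_*$ agrees with the dilation found from the moments in~\cite{HP}.

\subsection{The exact density of states}

From now on $S,g,m,h$ refer to the exact solution~(\ref{cavity}).

\begin{lemma}
\label{exact}
For real $x$ with $|x|\le E_*-p^{-9/4}$, the variable $S$ is regular. Moreover $h\ge cp^{-9/8}$, $m=t+O(p^{-1/2})$, $\hat y=h\,(1+O_*(p^{-1/2}))$ and
\[
m=m_*(x)+O(p^{-6}/h)=m_*(x)+O(p^{-4})\;.
\]
\end{lemma}

\proof We fix $x$ and lower $\eta$ from $2$ to $0$. At $\eta=2$ we have $|g|\le1/2$, so $S$ concentrates around $m$ and $m=1/(z-m)+O(p^{-1/2})$. Hence $m=t+O(p^{-1/2})$ and $S$ is regular. Now suppose that $S$ is regular at some $\eta$, so that~(\ref{Phi}) holds. We show that (R4) then holds with room to spare.

First, $(m-t)(m-1/t)=O(1/p)$. Writing $t$ in polar form and using $x^2\le4+C/p$ gives $|t-1/t|\le C(\im(1/t)+p^{-1/2})$. Since $\im(1/t)\le|m-1/t|$, we get $|m-t|\le C(|m-1/t|+p^{-1/2})$. Therefore $m=t+O(p^{-1/2})$.

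Second, if $h\le1/10$ then $\re\Phi(m)=\Phi(\re m)+O(h^2)$ and $|\Phi(\re m)|\ge E_*$. Thus $E_*-|x|\le Ch^2+O(p^{-6})$. In all cases $h\ge cp^{-9/8}$.

Third, let $\hat Y=p^{-1}\sum\hat y_i$. Outside a negligible event $Y=\hat Y$ and $\hat y=|g|^2(\eta+\hat Y)$, with $1/5\le|g|\le2$. It follows that $\eta\le Ch$, and then from~(\ref{poisson}) that
\[
\|\hat Y-h\|_q\le C_q\,p^{-1/2}\big(h+\|\hat Y-h\|_q\big)\;.
\]
Hence $\hat Y=h(1+O_*(p^{-1/2}))$, and $Y\ge2p^{-5/4}$ with probability close to one.

By Lemma~\ref{heal}, (R1)--(R3) also hold with room to spare. Since $S$ is almost surely continuous in $\eta\in[0,2]$, the set of $\eta$ at which $S$ is regular is open. It is closed by Fatou's lemma, so it contains $0$.

At $\eta=0$, the estimate on $m-m_*$ follows from~(\ref{Phi}) and~(\ref{factor}), because $|m-\overline{m_*}|\ge h$. Finally $|\hat g|^2=1+O_*(p^{-1/2})$, which gives the estimate on $\hat y$. \qed

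Put $\rho=h/\pi$ for $|x|\le E_*-p^{-9/4}$, and $\rho=0$ elsewhere. The absolutely continuous part of the spectral measure at the root has density $y/\pi\ge\hat y/\pi$. Together with Section~\ref{curve}, this gives
\begin{equation}
\rho\,dx\le\nu\;,\qquad\int\rho\,dx=1-o(p^{-3})\;,\qquad
\int_{E_0}^\infty\rho\,dx\sim\frac{4\sqrt2}{3\pi p^3}\;.
\label{mass}
\end{equation}

\section{Iteration inside the band}
\label{inside}

In this Section we prove the following result.

\begin{theorem}
\label{th1}
(a) For all sufficiently large $p$ and all $r\ge0$,
\[
c\le\frac{D_r}{p^{-2}(1+r/p)^{-1/2}+p^{-3}}\le C\;.
\]
(b) As $p\to\infty$ we have $p^2D_0\to2/\pi$ and, for fixed $r\ge1$,
\[
p^2D_r\to\frac1\pi\int_0^\pi\big|\cos\theta\,\cos((2r+7)\theta)\big|\,d\theta\;.
\]
If $p\to\infty$ and $r\to\infty$ with $r=o(p^3)$, then
\[
D_r\sim\frac4{\pi^2p^2}\int_0^1e^{-8(r/p)\,v^2(1-v^2)}\,dv\;.
\]
(c) As $p\to\infty$, $\ \inf_rD_r\sim8\sqrt2/(3\pi p^3)$. The same asymptotics holds for $D_r$ when $r/p^3\to\infty$.
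\end{theorem}

By the Fourier series of $|\cos\theta|$, the limit for fixed $r\ge1$ equals
\[
\frac4{\pi^2}\Big[1+2\sum_{j\ge1}\frac1{(4j^2-1)(4j^2(2r+7)^2-1)}\Big]\;.
\]
This lies within $0.3\%$ of $4/\pi^2$, which is the figure quoted in the Introduction.

\subsection{A qualitative argument}

At $p=\infty$ the iteration is $g\to1/(x-g)$. Its fixed point $e^{-i\theta}$ has multiplier $e^{-2i\theta}$, so an error is rotated and not reduced. At finite $p$ the angle of rotation depends on the connectivity of the site, and has a small variance $s^2$. Averaging over the tree should then damp the error by $e^{-s^2/2}$ at each level. We shall find $s^2\simeq4\sin^2(2\theta)/p$. This vanishes at the edges of the band, which explains why the total error decays only as a power of $r$.

We now make this precise. Fix $0<\kappa<1$, on which the constants may depend, and let $x$ belong to
\[
I_\kappa=\{\,p^{-4}\le|x|\le E_0-\kappa p^{-2}\,\}\;.
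\]
On this set $h=\sin\theta\,(1+O(1/p))\ge c/p$, $\ -\im\sigma\ge ch$ and $t=e^{-i\theta}+O(p^{-1/2})$. We put
\[
\varepsilon=\frac1{p^2h}\le\frac Cp\;,\qquad\beta=\frac\varepsilon h\le C\;,\qquad d_r=m_r-m\;.
\]

\subsection{The phase of the resolvent}

The damping is as small as $p^{-3}$ near the edges, so we need an average that the recursion preserves up to negligible terms. Let $g'$ be an independent copy of $g$. For a function $f$ of the tree define
\[
\langle f\rangle=\E[Wf]\;,\qquad
W\propto\hat y\;\E'\Big[\frac{\hat y'}{|1-\hat g\hat g'/p|^2}\Big]\;,\qquad\E W=1\;,
\]
where $\E'$ averages over $g'$ only. Then $W=(\hat y/h)(1+O(1/p))$. In particular $W\le C$ outside a negligible event. Weights of this kind appear in the work of Anantharaman and Sabri~\cite{AS}. We also put
\[
w_i=\frac{\hat y_i}{\sum_j\hat y_j}\;,\qquad\phi=\langle2\arg g\rangle\;,\qquad
\alpha=2\arg g-\phi\;,\qquad s^2=\langle\alpha^2\rangle\;,
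\]
with $\arg g\in[-\pi,0]$, and with $w_i=0$ if the denominator vanishes.

\begin{lemma}
\label{phase}
(i) If $|f|\le Cp$, then $\langle\sum_iw_if_i\rangle=\langle f\rangle+n$.

\noindent(ii) We have $\phi=-2\theta+O(1/p)$, $\ \alpha=O_*(s)$ and
$s^2=4p^{-1}\sin^2(2\theta)\,(1+O(p^{-1/2}))$.

\noindent(iii) For two points of $I_\kappa$ with angles $\theta_1,\theta_2$, and $\Delta=|\theta_2-\theta_1|+p^{-4}$,
\[
\phi(\theta_2)-\phi(\theta_1)=-2(\theta_2-\theta_1)+O(\Delta^2+\Delta p^{-1/2}+p^{-4})\;.
\]
\end{lemma}

\proof (i) Let $\hat S=p^{-1}\sum\hat g_i$ and $G(v)=\min(|x-v|^{-2},100)$. Outside a negligible event,
\[
\hat y\,|1-\hat g\hat g'/p|^{-2}=\hat Y\,G(\hat S+\hat g'/p)\;.
\]
Up to negligible terms and the normalization of $W$, which is of order $h^2$, the left-hand side of (i) is therefore
\[
\E\Big[\hat y'\,G\big(\hat S+\tfrac{\hat g'}p\big)\,\frac1p\sum_i\hat y_if_i\Big]
=\E\Big[\hat y'\hat y''f''\,G\big(\hat S+\tfrac{\hat g'+\hat g''}p\big)\Big]
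=\E\Big[\hat y''f''\,\hat Y\,G\big(\hat S+\tfrac{\hat g''}p\big)\Big]\;.
\]
We used Mecke's formula twice, with a second independent copy $g''$. By the previous display the last expression is the right-hand side of (i), with the same normalization.

(ii) By Lemma~\ref{exact}, $\re m=(x/2)(1+O(1/p))$. Outside a negligible event $\re\hat g=|\hat g|^2(x-\re\hat S)$. The argument used for $\hat y$ then gives $\re\hat g=\re m\,(1+O_*(p^{-1/2}))$. Put $\xi=k/p-1$, which has variance $1/p$. By~(\ref{poisson}), $X=\hat S-m$ satisfies
\[
\re X=\re m\,(\xi+O_*(1/p))\;,\qquad\im X=-h\,(\xi+O_*(1/p))\;.
\]
Since $u=|u|^2(x-\re m-ih)$, we get $\im(uX)=-|u|^2xh\,(\xi+O_*(1/p))$. As $g=u/(1-uX)$ outside a negligible event,
\[
2\arg g=2\arg u-2\sin(2\theta)\,(\xi+O_*(1/p))\;.
\]
The claims follow because $W=1+O_*(p^{-1/2})$.

(iii) We use the same tree at both energies, labelled in this paragraph by superscripts $[1],[2]$. Put $V=\hat g^{[2]}-\hat g^{[1]}$. By Lemma~\ref{exact},
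\[
\E V=-ie^{-i\theta_1}(\theta_2-\theta_1)+O(\Delta^2+\Delta/p+p^{-4})\;.
\]
Outside a negligible event $V=g^{[1]}g^{[2]}(p^{-1}\sum V_i-x^{[2]}+x^{[1]})$. By~(\ref{poisson}) this gives first $\|V\|_2\le C\Delta$, and then $\|V-\E V\|_2\le C\Delta p^{-1/2}$. Hence $\arg g^{[2]}-\arg g^{[1]}$ equals $-(\theta_2-\theta_1)$ in $L^1$, up to the error in (iii). It remains to bound $\E[(W^{[2]}-W^{[1]})\alpha^{[1]}]$. With $h=h^{[1]}$, the definition of $W$ gives $\|W^{[2]}-W^{[1]}\|_2\le C\Delta/h$ if $\Delta\le ch$, and this bound is trivial otherwise. By (ii), $\|\alpha^{[1]}\|_2\le Chp^{-1/2}$. \qed

Note that $cp^{-9}\le s^2\le C/p$ on $I_\kappa$, so that $n/s^2$ is still negligible.

\subsection{The first iterations}

We apply~(\ref{factor}) to $\Phi_0$. By~(\ref{Phi}) and~(\ref{diff}),
\[
(m-\sigma)(m-\overline\sigma)=-2m^8/p^2+O(p^{-3})\;.
\]
Since $|m-\overline\sigma|\ge h$, we get $|d_0|\le C\varepsilon$. Then $m-\overline\sigma=-2ih(1+O(\beta))$, so that
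\begin{equation}
d_0=i\varepsilon\,\big[e^{-8i\theta}+O(\beta+1/p)\big]\;.
\label{d0}
\end{equation}

The variables $S^{(0)},\dots,S^{(4)}$ are regular. Indeed $Y^{(0)}\ge c/p$, and the last step in the proof of Lemma~\ref{heal} shows that such a bound persists for a fixed number of steps, with probability close to one. The condition on $m_r$ follows from~(\ref{rec}).

Subtracting the stationary equation from~(\ref{rec}), we obtain for $r\le3$
\begin{equation}
d_{r+1}=\big(t^2+O(p^{-1/2})\big)\,d_r-\mathbf 1_{r=0}\,t^9/p^2+O(p^{-5/2})\;.
\label{drec}
\end{equation}
Since $p^{-2}=\varepsilon h$ and $e^{-i\theta}+i\sin\theta=\cos\theta$, this yields
\begin{equation}
d_r=i\varepsilon\,\big[\cos\theta\;e^{-(2r+7)i\theta}+O(\beta+p^{-1/2})\big]\;,\qquad1\le r\le3\;.
\label{d3}
\end{equation}

Put $V_r=\hat g^{(r)}-\hat g$. Outside a negligible event $V_{r+1}=g\,g^{(r+1)}\,p^{-1}\sum_iV_{r,i}$. Hence $\|V_{r+1}\|_2\le C(\varepsilon+p^{-1/2}\|V_r\|_2)$. Starting from $\|V_0\|_2\le Cp^{-1/2}$, and using $\varepsilon\ge cp^{-2}$, we find $\|V_3\|_2\le C\varepsilon$. Thus
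\begin{equation}
\Big\|\frac1p\sum_iV_{3,i}-d_3\Big\|_2\le Cp^{-1/2}\varepsilon\;.
\label{burn}
\end{equation}

\subsection{The later iterations}

On the real axis $S\to1/(x-S)$ is a hyperbolic isometry, and any contraction must come from averaging. This point of view is due to Froese, Hasler and Spitzer~\cite{FHS} and is used in~\cite{AB}. Here we need the exact rate.

On the event that $|S-t|\le1/10$, $|S^{(r)}-t|\le1/10$ and $h/2\le Y\le2h$, put
\[
Z_r=\frac{S^{(r)}-S}{2iY}\;,\qquad U_r=\frac{g^{(r)}-g}{2iy}\;.
\]
Outside this event put $Z_r=U_r=0$. Both variables are bounded by $Cp$. With $\omega=g/\overline g=e^{i(\phi+\alpha)}$, direct computation gives
\begin{equation}
U_r=R_\omega(Z_r)\;,\qquad R_\omega(Z)=\frac{\omega Z}{1-(1-\omega)Z}\;.
\end{equation}
On the event the denominator equals $g/g^{(r)}$, so its modulus is always at least $1/2$. If $S^{(r)}$ is regular then, by Lemma~\ref{heal} and outside a negligible event,
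\begin{equation}
Z_{r+1}=\sum_iw_i\,U_{r,i}\;.
\label{average}
\end{equation}
We follow the three numbers
\[
\gamma_r=\langle Z_r\rangle\;,\qquad b_r=\frac{\gamma_r}{1-\gamma_r}\;,\qquad e_r=\|Z_r-\gamma_r\|_2\;.
\]
The coordinate $b$ turns $R_\omega$ into a rotation, since $R_\omega(\gamma_r)=\omega b_r/(1+\omega b_r)$.

By~(\ref{burn}), $\gamma_4=d_3/(2ih)+O(p^{-1/2}\beta)$ and $e_4\le Cp^{-1/2}\beta$. We claim that $|b_4|\le1-2\kappa'$ for some $\kappa'>0$ depending only on $\kappa$. This is clear when $\beta$ is below a small constant. Otherwise $h\le C/p$, and~(\ref{drec}) gives $d_3=d_0+O(p^{-3/2})$. Then $|\gamma_4|\le C$ and
\[
1-2\re\gamma_4=-\im\sigma/h+o(1)\ge c\;.
\]
The claim follows from $1-|b|^2=(1-2\re\gamma)/|1-\gamma|^2$. In both cases $|b_4|\le C\beta$.

Now let $r\ge4$. Assume that $S^{(r)}$ is regular, $|b_r|\le1-\kappa'$ and $e_r\le p^{-1/8}$. Then $1-(1-\omega)\gamma_r=(1+\omega b_r)/(1+b_r)$ is bounded away from zero. Consequently $R_\omega(Z_r)-R_\omega(\gamma_r)$ is $O(|Z_r-\gamma_r|)$, and more precisely it equals
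\begin{equation}
R'_{e^{i\phi}}(\gamma_r)\,(Z_r-\gamma_r)+O\big(|\alpha|\,|Z_r-\gamma_r|+|Z_r-\gamma_r|^2\big)\;.
\label{linear}
\end{equation}
The first bound shows that $U_r$ is within $C(e_r+s|b_r|)$ of a constant in $L^2$. We insert~(\ref{poisson}) in~(\ref{average}), applying it to $\hat y\,(U_r-\E[\hat yU_r]/h)$, which has mean zero. This gives
\begin{equation}
e_{r+1}\le Cp^{-1/2}\big(e_r+s|b_r|\big)+n\;.
\label{erec}
\end{equation}

By Lemma~\ref{phase}(i), $\gamma_{r+1}=\langle U_r\rangle+n$. The linear term of~(\ref{linear}) has zero average. We expand $R_\omega(\gamma_r)$ to second order in $\alpha$, using $\langle\alpha\rangle=0$. With $B=e^{i\phi}b_r$ and $f_r=se_r+e_r^2$ the result is
\[
\gamma_{r+1}=\frac B{1+B}-\frac{s^2}2\,\frac{B(1-B)}{(1+B)^3}+O(s^3|b_r|+f_r)+n\;,
\]
or equivalently
\begin{equation}
b_{r+1}=B\Big[1-\frac{s^2}2\,\frac{1-B}{1+B}\Big]+O(s^3|b_r|+f_r)+n\;.
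\label{brec}
\end{equation}

The real part of $(1-B)/(1+B)$ is at least $\kappa'/2$. Therefore~(\ref{erec}) and~(\ref{brec}) imply
\begin{equation}
|b_{r+1}|\le(1-cs^2)|b_r|+Cf_r+n\;,\qquad
f_{r+1}\le Cp^{-1/2}(f_r+s^2|b_r|)+n\;.
\label{pair}
\end{equation}
It follows that $L_r=|b_r|+p^{1/4}f_r$ satisfies
\[
L_{r+1}\le(1-cs^2/2)\,L_r+n\;,\qquad L_4=|b_4|+O(p^{-3/4}\beta)\;.
\]
Hence $L_{r+1}\le\min(1-\kappa',C\beta)$, and the assumptions on $b_r$ and $e_r$ propagate.

We must also check (R4) for $S^{(r+1)}$. We have $|d_{r+1}|\le Ch(|b_{r+1}|+e_{r+1})+n=o(1)$. Outside a negligible event $Y^{(r+1)}=Y(1-2\re Z_{r+1})$, which exceeds $ch$ with probability close to one by Chebyshev's inequality. Thus $S^{(r+1)}$ is regular and the induction is complete. The negligible terms are uniform in $r$, because the probabilities in (R1)--(R3) are the same at every step.

We can now return to $d_r$. For $r\ge3$,
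\[
d_r=2i\,\E[YZ_{r+1}]+n=2ih\,(\gamma_{r+1}+O(e_{r+1}))+n\;.
\]
The decay of $L_r$ and~(\ref{erec}) give $e_r\le Cp^{-1/2}\beta e^{-cs^2r}+n$. With $\tau=r/p$ we obtain, for all $r\ge0$,
\begin{equation}
|d_r|\le C\varepsilon\,e^{-c\tau\sin^22\theta}+n\;.
\label{upper}
\end{equation}

For the leading term, write~(\ref{brec}) as
\[
b_{r+1}=e^{i\phi-s^2/2}\,b_r+O\big(s^2(\beta+p^{-1/2})|b_r|+f_r\big)+n\;.
\]
Summing over at most $p^3$ steps, we have $\sum s^2|b_r|\le C\beta$ and, by~(\ref{pair}), $\sum f_r\le Cp^{-1/2}\beta$. Also $\gamma_r=b_r+O(\beta^2)$. With~(\ref{d3}) and Lemma~\ref{phase}(ii) this proves that, for $1\le r\le p^3$,
\begin{equation}
d_r=i\varepsilon\,\Big[\cos\theta\;e^{-2\tau\sin^22\theta}\,e^{i(r\phi-7\theta)}+O(\beta+p^{-1/2})\Big]\;.
\label{sharp}
\end{equation}

\subsection{Distance to the exact spectrum}

We now prove Theorem~\ref{th1}. On $I_\kappa$ put $\rho_r=-\im m_r/\pi$, so that $\rho_r\,dx\le\nu_r$. Both $\nu$ and $\nu_r$ have mass one, so $D_r$ is the mass of $(\nu-\nu_r)_+$ and also that of $(\nu_r-\nu)_+$. By~(\ref{mass}) and Section~\ref{curve},
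\begin{align}
D_r&\le\int_{I_\kappa}(\rho-\rho_r)_+\,dx+\Big[\frac4{3\pi}(2+\kappa)^{3/2}+o(1)\Big]p^{-3}\;,\label{Dup}\\
D_r&\ge\int_{I_\kappa}(\rho_r-\rho)_+\,dx-o(p^{-3})\;.\label{Dlow}
\end{align}
Since $\varepsilon\,|dx|=2p^{-2}(1+O(1/p))\,d\theta$, the bound~(\ref{upper}) shows that the integral in~(\ref{Dup}) is at most $Cp^{-2}(1+\tau)^{-1/2}+n$. This gives the upper bound in (a). Letting $\kappa\to0$ after $p\to\infty$ gives the upper bounds in (c).

The first $r$ levels of the tree have only countably many shapes. For each of them $g^{(r)}$ is a real rational function of $z$ and $\sigma(z)$, so it is meromorphic off $[-E_0,E_0]$. Thus $\nu_r$ is purely atomic outside the band. It follows that $D_r\ge\int_{|x|>E_0}\rho\,dx$ for every $r$, and~(\ref{mass}) completes the proof of (c).

For (b), let $1\le r=o(p^3)$ and $\mathcal A(\theta)=\cos\theta\,e^{-2\tau\sin^22\theta}$. By~(\ref{sharp}),
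\[
(\rho-\rho_r)\,|dx|=\frac2{\pi p^2}\,\big[\mathcal A(\theta)\cos(r\phi-7\theta)+\mathcal E(\theta)\big]\,d\theta\;.
\]
The error $\mathcal E$ is bounded by $C(\beta+p^{-1/2})$, and also by $Ce^{-c\tau\sin^22\theta}+n$. The integral of $\beta$ over $I_\kappa$ with respect to $d\theta$ is $O(1/p)$. Hence
\[
\int|\mathcal E|\,d\theta\le C/p+Cp^{-1/4}(1+\tau)^{-1/2}=o\big((1+\tau)^{-1/2}\big)\;.
\]
The angles excluded from $I_\kappa$ have measure $O(1/p)$, and $\int_0^\pi|\mathcal A|\,d\theta$ is of order $(1+\tau)^{-1/2}$.

For fixed $r$ we have $r\phi-7\theta=-(2r+7)\theta+o(1)$. The positive and negative parts of $\cos\theta\cos((2r+7)\theta)$ have equal integrals, so~(\ref{Dup}) and~(\ref{Dlow}) give the stated limit. The case $r=0$ follows in the same way from~(\ref{d0}).

If $r\to\infty$, cut $[0,\pi]$ into $r$ equal intervals. On each of them Lemma~\ref{phase}(iii) gives $r\phi-7\theta=\text{const}-2r\theta+o(1)$, uniformly. The positive and negative parts of the cosine therefore each average to $1/\pi+o(1)$. Since $\mathcal A$ has bounded variation, freezing it on each interval costs $O(1/r)=o((1+\tau)^{-1/2})$. Thus $D_r\sim2\pi^{-2}p^{-2}\int_0^\pi|\mathcal A|\,d\theta$, and the substitution $v=\sin\theta$ gives (b).

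Finally, any sequence of pairs $(p,r)$ with $p\to\infty$ has a subsequence covered by (b), or one with $r\ge cp^3$, where (c) applies. This proves the lower bound in (a). \qed

\section{Iteration outside the band}
\label{outside}

Let $P_r=\nu_r((E_0,\infty))$ be the weight that the $r$-th iterate puts above the band. By~(\ref{mass}) the exact weight is asymptotic to $4\sqrt2/(3\pi p^3)$.

\begin{theorem}
\label{th2}
Let $\tau_c=\pi/(2\sqrt2)$ and let $p\to\infty$.

\noindent(a) For fixed $\tau<\tau_c$, we have $P_r=(e/4)^{p+o(p)}$ uniformly in $1\le r\le\tau p$.

\noindent(b) If $r/p\to\tau\in(\tau_c,\infty)$, then
\begin{equation}
p^3P_r\to\sum_j\frac{2(2-\zeta_j)}{\tau+\zeta_j^{-1/2}}>0\;.
\label{stairs}
\end{equation}
The sum runs over the integers $j\ge1$ with $(2j-1)\tau_c<\tau$, and $\zeta_j\in(0,2)$ solves
\begin{equation}
\tau\sqrt{2-\zeta_j}-\arcsin\sqrt{\zeta_j/2}=(j-\tfrac12)\pi\;.
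\label{levels}
\end{equation}
\end{theorem}

As $\tau\to\infty$ the sum is a Riemann sum for $(2/\pi)\int_0^{\sqrt2}\ell^2d\ell=4\sqrt2/(3\pi)$, the exact value.

\subsection{A square well}
\label{well}

Let $z=E_0+\zeta/p^2$ with $\im\zeta>0$ fixed, so that $t=1+O(p^{-1/2})$. Let $m_c=1+O(1/p)$ be the point where $\Phi_0$ attains its minimum $E_0$, and write $m_j=m_c+a_j/p$. From $\Phi_0(\sigma)=z$ we get $a_0\to-\sqrt\zeta$.

The function $F(m)+m^9/p^2-m$ is $O(p^{-3})$ when $z=\Phi(m)$, and its $z$-derivative is $-1+O(1/p)$ in the present range. For bounded $a$ we also have $\Phi(m_c+a/p)=E_0+(a^2+2)/p^2+O(p^{-3})$. Therefore~(\ref{rec}) becomes
\begin{equation}
a_{j+1}=a_j+\frac{a_j^2+2-\zeta}p+O(p^{-3/2})\qquad(j\ge1)\;,
\label{euler}
\end{equation}
with $a_1=a_0+O(1/p)$. This is Euler's scheme for $a'=a^2+2-\zeta$, whose solution is $a=-\psi'/\psi$ with
\[
\psi''=(\zeta-2)\psi\;,\qquad\psi(0)=1\;,\qquad\psi'(0)=\sqrt\zeta\;.
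\]
In other words the $r$ exact levels act as a well of depth $2$ and width $r/p$, attached to the effective medium.

The quantity $\im(\psi'\overline\psi)$ starts positive and increases. Hence $a$ is finite and $\im a<0$. By Gronwall's inequality, $a_j=a(j/p)+o(1)$ on any bounded range of $j/p$, provided the iterates stay regular.

This proviso follows in the same induction, with Lemma~\ref{heal}. The mean of $\hat Y^{(j+1)}$ is $-\im a_j/p$, which is of order $1/p$. Its standard deviation is at most $Cp^{-1/2}(\eta+\|\hat Y^{(j)}\|_2)+n=O(p^{-3/2})$. Thus (R4) holds at each step.

Since $|g^{(r)}|\le1/\eta$, we have $\E g^{(r)}=m_r+n$. Hence $p(m_c-\E g^{(r)})\to-a(\tau)$ for every $\zeta$ in the upper half-plane. These are Nevanlinna functions of $\zeta$, so their representing measures converge vaguely. The measure on the left is the image of $p^3\nu_r$ under $\lambda\to p^2(\lambda-E_0)$. On the right, with $\ell=\sqrt{2-\zeta}$ and $0<\zeta<2$,
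\[
a(\tau)=\ell\,\tan\big(\tau\ell-\arcsin\sqrt{\zeta/2}\,\big)\;.
\]
The function $a(\tau)$ is real and meromorphic for $\zeta>0$, and it has no pole for $\zeta\ge2$. Its poles are the solutions of~(\ref{levels}), and their residues are the terms of~(\ref{stairs}). There is no atom at $\zeta=0$, because there $\psi(\tau)$ has at most a simple zero as a function of $\sqrt\zeta$. So $p^3\nu_r((E_0,E_0+3/p^2))$ converges to the sum in~(\ref{stairs}). The next subsection shows that the remaining weight is exponentially small.

\subsection{Sites of large connectivity}
\label{rare}

Let $x=E_0+\zeta/p^2$ and $1\le r\le\tau p$. We take either $\zeta=0$ and $\tau<\tau_c$, or $\zeta=3$ and any fixed $\tau$. In both cases $\psi>0$ on $[0,\tau]$; in the first, $\psi(\tau)=\cos(\sqrt2\,\tau)$. We show that
\begin{equation}
\nu_r([x,\infty))\le(e/4)^{p+o(p)}\;.
\label{rarebound}
\end{equation}

Fix a large constant $M$. We prune the tree, working from level $r$ to the root. At level $r$ put $\tilde g=\sigma(x)$. At any other site compute $\tilde S=p^{-1}\sum\tilde g_i$. If $\tilde S\le x-1/M$, put $\tilde g=1/(x-\tilde S)$. Otherwise call the site {\it cut} and put $\tilde g=0$.

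All the $\tilde g$ lie in $[0,M]$, so~(\ref{moments}) and~(\ref{euler}) apply to their moments. Since $a$ is bounded on $[0,\tau]$, at every level $\E\tilde g=1+O(1/p)$ and $\tilde g=1+O_*(p^{-1/2})$. By Chernoff's bound a site is cut with probability at most
\[
2^{-p(x-1/M)}\,e^{p(\E2^{\tilde g}-1)}\le q\;,\qquad
q=\exp\big(p\,[\,1-(2-1/M)\ln2+o(1)\,]\big)\;.
\]
Define
\[
\Omega=\sum_{v\ \text{cut}}\ \prod_{v'\ \text{strict ancestor of}\ v}\frac{\tilde g_{v'}^2}p\;.
\]
It obeys the recursion $\Omega=\mathbf 1_{\rm cut}+\tilde g^2p^{-1}\sum_i\Omega_i$. Adding one child with any value in $[0,M]$ leaves $\E\tilde g^2=1+O(1/p)$. By Mecke's formula each level therefore multiplies $\E\Omega$ by at most $1+C/p$ and adds at most $q$. Hence $\E\Omega\le Cpq$.

The function $g^{(r)}$ is the resolvent at the root of a bounded self-adjoint operator. To build it, keep the first $r$ levels of the tree and replace each site of level $r$ by multiplication by $\lambda$ in $L^2(\nu_0)$, coupled to its parent through the constant function. Let $\mu$ be the spectral measure at the root. Suppose the root is not cut, and remove the edge above each cut site. This gives a new spectral measure $\tilde\mu$, and resolvents $\tilde g_v(z)$ at the uncut sites.

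By induction from level $r$, each $\tilde g_v(z)$ is analytic for $\re z>x$, real on the real axis there, and bounded in modulus by the number $\tilde g_v$. In particular $\tilde\mu$ is carried by $(-\infty,x)$ and $\int d\tilde\mu/(x-\lambda)\le M$.

We now apply the resolvent identity twice, at $z=x+i\eta$. The first order term vanishes. The second order term is at most $1/\eta$ times the sum $\Omega$ formed with the moduli $|\tilde g_{v'}(z)|$. At the root we may also use $|\tilde g(z)|\le1/\eta$ and $\tilde g\ge1/3$. Thus
\[
|g^{(r)}(z)-\tilde g(z)|\le\frac{C\,\Omega}{\eta\,(1+\eta^2)}\;.
\]

For $\eta_0=e^{-p}$ we have the identity
\[
\frac12-\frac1\pi\int_{\eta_0}^\infty\re g^{(r)}(x+i\eta)\,d\eta
=\int\Big[\frac12-\frac1\pi\arctan\frac{x-\lambda}{\eta_0}\Big]\,d\mu(\lambda)\;.
\]
The right-hand side is at least $\mu([x,\infty))/2$. The same expression for $\tilde\mu$ is at most $\eta_0M/\pi$. Therefore
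\[
\mu([x,\infty))\le Me^{-p}+Cp\,\Omega\;.
\]
This also holds if the root is cut, since then $\Omega=1$. We take expectations, let $p\to\infty$ and then $M\to\infty$, and obtain~(\ref{rarebound}). This proves (b) and the upper bound in (a).

For the lower bound we use the single defect of~\cite{SC}, whose critical connectivity $2p$ was established in~\cite{ADK} for $p$ of order $\ln N$. Fix $A>2$ and condition the root to have $\lceil Ap\rceil$ children. For $\im z\ge2$ the map $m\to1/(z-m)$ is a strict contraction of the lower half-plane, so $m_j\to t$ uniformly in $j$. The conditioned $g^{(r)}$ thus converges to $1/(z-At(z))$, uniformly in $r\ge1$. The corresponding measure has an atom at $A/\sqrt{A-1}>2$, while $E_0\to2$. Hence
\[
P_r\ge c_A\,\Prob(k=\lceil Ap\rceil)=e^{-p(A\ln A-A+1)+o(p)}\;.
\]
Letting $A\to2$ completes the proof of Theorem~\ref{th2}. \qed

\section{Conclusions}

For large $p$ we have bounded, from above and from below, the error of every level of the scheme used in~\cite{SC}. The first iteration lowers the total variation error from about $0.64\,p^{-2}$ to about $0.41\,p^{-2}$. Further progress takes of order $p$ iterations, because inside the band the error is damped only at the rate $2\sin^2(2\theta)/p$. No number of iterations brings it below $(8\sqrt2/3\pi-o(1))\,p^{-3}$.

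The same analysis explains why, at large $p$, the {\sc sda} misses the weight just outside the band. The {\sc ema} places the edge too low by $2/p^2$ in units of $\sqrt p$, and iteration never moves it. Apart from $o(p^{-3})$, the missing weight belongs to the absolutely continuous spectrum of the limiting tree. The iterates can only imitate it by atoms, and the first bound state that carries such a weight forms at depth about $\pi p/(2\sqrt2)$.

Our statements are asymptotic in $p$, with $N\to\infty$ taken first. They make no prediction for the value $p=10$ simulated in~\cite{SC}, and they do not describe the shape of the far tails. For $r$ proportional to $p^3$ we have found the order of $D_r$ but not its constant. The lower bounds concern the scheme started from the {\sc ema}, and it would be interesting to know how much is gained by starting from a medium with the corrected edge $E_*$.

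\end{document}
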